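# Sharp complexity bounds for the correction parameter of the hybrid double direction method

Claude

*Autonomous unpublished manuscript*

**Abstract**
The hybrid double direction method of Halilu et al. (2021) solves convex constrained monotone equations using a fixed Picard–Mann correction parameter $t\in(1,2)$. Its authors proposed updating this parameter at each iteration, and we determine how much can be gained by doing so. Let the mapping be $c$-strongly monotone and $L$-Lipschitz, with $\kappa=L/c$ large and $c\ge\max\{\sigma,\xi^{-2}\}$, where $\sigma$ and $\xi$ are the line search constants. We count the iterations needed to reduce the error by a factor $\varepsilon\le1/2$, in the worst case over all dimensions and constraint sets. Up to factors depending only on the backtracking ratio, the count is $\kappa^2(c/\sigma)\ln(1/\varepsilon)$ for every constant parameter and $\kappa^2\min\{c/\sigma,\sqrt\kappa\}\ln(1/\varepsilon)$ for the best deterministic update. For a uniformly random parameter the expected count is $\kappa^2\ln(1/\varepsilon)$, and no sequence in $[1,2]$ has a better worst case, even one chosen with full knowledge of the mapping. Thus, when $c/\sigma\ge\sqrt\kappa$, the optimal exponent is $5/2$ for deterministic updates and $2$ for randomized ones.

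**Keywords** Correction parameter · Double direction method · Nonlinear monotone equations · Lower complexity bound · Randomized line search

**Mathematics Subject Classification** Primary 65K05; Secondary 90C30 · 90C60

## 1 Introduction

Many equilibrium problems lead to a system
$$F(x)=0,\qquad x\in\Omega,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ and $\Omega$ is nonempty, closed and convex. Norms are Euclidean, and $F_k=F(x_k)$.

**Definition 1.1** The mapping $F$ is $c$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge c\|x-y\|^2$ for all $x,y\in\mathbb R^n$. It is monotone if this holds with $c=0$.

Solodov and Svaiter (1999) solved monotone equations by combining a line search with projection onto a separating hyperplane. Zhang and Zhou (2006) used spectral residual directions in this scheme, and Wang et al. (2007) treated convex constraints. Separately, Petrović et al. (2018) combined a double direction method for minimization with the Picard–Mann process of Khan (2013). The effect is to multiply the step by a correction parameter $t\in(1,2)$.

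Halilu et al. (2021) joined these ideas in two methods for (1.1), DDDM ($t=1$) and HDDM ($1<t<2$). They proved that $\liminf\|F_k\|=0$ for Lipschitz, strongly monotone mappings. In their conclusion they posed the problem of finding values $t_k\in(1,2)$, updated at each iteration, that improve the convergence of HDDM.

Linear rates for related projection methods were obtained by Liu and Duan (2015), and general analyses were given by Ou and Li (2023) and Kimiaei et al. (2026). These are upper bounds. We know of no earlier result that determines the best choice of $t_k$ or limits what such a choice can achieve. Random step sizes have been used to speed up gradient descent by Raydan and Svaiter (2002) and Altschuler and Parrilo (2024). The mechanism here is different. The test in HDDM can accept a step at which the separating hyperplane is nearly useless, and $t_k$ determines how often this happens.

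Table 1 gives our answer to the problem. It assumes that $c\ge\max\{\sigma,\xi^{-2}\}$, that $\kappa=L/c$ is large and that $\varepsilon\le1/2$. For the values $\xi=1$ and $\sigma=10^{-4}$ used by Halilu et al., the first condition is $c\ge1$.

**Table 1** Worst-case iteration counts, up to factors depending only on the backtracking ratio $\rho$

| Choice of $t_k\in[1,2]$ | Matching upper and lower bound |
|---|---|
| Any constant (DDDM, HDDM) | $\kappa^2(c/\sigma)\ln(1/\varepsilon)$ |
| Best deterministic rule | $\kappa^2\min\{c/\sigma,\sqrt\kappa\}\ln(1/\varepsilon)$ |
| Best randomized rule, in expectation | $\kappa^2\ln(1/\varepsilon)$ |
| Best sequence, with $F$ known in advance | $\kappa^2\ln(1/\varepsilon)$ |

The main contributions are as follows.

- We give an explicit deterministic rule with complexity $O(\kappa^{5/2}\ln(1/\varepsilon))$. It needs neither $c$ nor $L$, and no additional evaluations.
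- We prove that no deterministic rule has a better order when $c/\sigma\ge\sqrt\kappa$, whereas a random parameter gains a factor $\sqrt\kappa$.
- We show that a constant parameter admits no iteration bound in terms of $\kappa$ and $\varepsilon$ alone.
- We show that no choice of $t_k$ reaches the order $\kappa\ln(1/\varepsilon)$ of extragradient-type methods (Tseng 1995; Nesterov and Scrimali 2011).

The upper bounds hold for every $\Omega$. The lower bounds use an orthant with the solution on its boundary. The example for deterministic rules is nonsmooth, and its dimension grows with $\kappa$ and $1/\varepsilon$.

Section 2 states the algorithm and the rules. Section 3 proves the upper bounds, Sect. 4 constructs the examples, and Sect. 5 concludes.

## 2 Preliminaries and algorithms

Let $P_\Omega$ denote the projection onto $\Omega$, which is nonexpansive.

**Algorithm 1: HDDM with a variable correction parameter**

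**Input:** $x_0\in\Omega$, $\gamma_0=1$, $\rho\in(0,1)$, $\sigma>0$, $\xi>0$. Set $k=0$.

**Step 1:** Stop if $F_k=0$. Otherwise choose $t_k\in[1,2]$ and put $d_k=-t_k\gamma_k^{-1}F_k$.

**Step 2:** Put $\mu_k=\alpha_k+\alpha_k^2\gamma_k$, where $\alpha_k=\xi\rho^m$ and $m\ge0$ is the least integer for which
$$-\langle F(x_k+\mu_kd_k),d_k\rangle\ge\sigma\mu_k\|d_k\|^2 .$$

**Step 3:** Put $z_k=x_k+\mu_kd_k$ and
$$x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)],\qquad \lambda_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}.\tag{2.1}$$

**Step 4:** Put
$$\gamma_{k+1}=\frac{\|z_k-x_k\|^2\,\|F(z_k)-F_k\|^2}{\langle z_k-x_k,F(z_k)-F_k\rangle^2},$$
increase $k$ by one and return to Step 1.

The methods of Halilu et al. (2021) correspond to $t_0=1$ and $t_k=t$ for $k\ge1$. We call this a *constant rule*. We omit their tolerance tests and instead count
$$N_\varepsilon=\min\{k:\|x_k-x^*\|\le\varepsilon\|x_0-x^*\|\},$$
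where $x^*$ is the solution. If the algorithm stops, the sequence is continued constantly.

The line search can be written in terms of the *trial steps*
$$h_{k,m}=t_kb_{k,m},\qquad b_{k,m}=\xi\rho^m/\gamma_k+\xi^2\rho^{2m}.$$
Then $z_k=x_k-h_kF_k$, where $h_k$ is the first trial step $h$ satisfying
$$\langle F(x_k-hF_k),F_k\rangle\ge\sigma h\|F_k\|^2.\tag{2.2}$$
The trial steps obey
$$h_{k,0}>\xi^2,\qquad \rho^2\le h_{k,m+1}/h_{k,m}\le\rho.\tag{2.3}$$
Relations (2.1) and (2.2) are unchanged if $(F,h,\sigma)$ is replaced by $(F/a,ah,\sigma/a)$ with $a>0$. We call this *dividing by $a$*.

**Definition 2.1** A *deterministic rule* chooses $t_k$ as an arbitrary function of $c,L,\varepsilon,\Omega$ and of all points and values of $F$ computed so far by Algorithm 1, including $F_k$. A *randomized rule* may also use random numbers.

Throughout, $\eta=(1-\rho)/10$.

**Lemma 2.2** *For $H>0$, let $\mathcal T_k(H)$ be the set of $t\in(1,2)$ such that no number $tb_{k,m}$, $m\ge0$, lies in $[H/(1+\eta),(1+\eta)H]$. Then $\mathcal T_k(H)$ is a finite union of open intervals of total length greater than $1/2$.*

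*Proof* Put $a_m=H/b_{k,m}$, so that $a_m\le\rho a_{m+1}$. The excluded values of $t$ form the intervals $[a_m/(1+\eta),(1+\eta)a_m]$. Such an interval meets $(1,2)$ only if $a_m<2(1+\eta)$. There are finitely many of these $a_m$, and their sum is less than $2(1+\eta)/(1-\rho)$. The excluded length is therefore less than $2(2\eta+\eta^2)/(1-\rho)<1/2$. □

We study two rules.

**Rule R.** Draw the $t_k$ independently and uniformly from $(1,2)$.

**Rule D.** Take $t_0=1$. For $k\ge1$, let $t_k$ be the midpoint of the longest interval of $\mathcal T_k(h_{k-1})$, choosing the leftmost in case of a tie.

Rule D prevents the line search from nearly repeating its previous step:
$$\max\{h_{k+1}/h_k,\ h_k/h_{k+1}\}>1+\eta.\tag{2.4}$$

## 3 Convergence analysis

**Assumption 3.1**

(A1) $F$ is $L$-Lipschitz on $\mathbb R^n$.

(A2) $F$ is $c$-strongly monotone on $\mathbb R^n$, with $c>0$.

(A3) Problem (1.1) has a solution $x^*$, which is then unique.

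(A4) $c\ge\max\{\sigma,\xi^{-2}\}$.

Conditions (A1)–(A3) are those of Halilu et al. (2021). Condition (A4) can always be met by multiplying $F$ by a constant, which leaves $\kappa=L/c$ unchanged.

In the lemmas and proofs of this section we translate so that $x^*=0$ and divide by $c$. Thus $F$ is $1$-strongly monotone and $\kappa$-Lipschitz, $\sigma\le1$, and $h_{k,0}>1$. The theorems are stated in the original units.

**Remark 3.2** Let $F_k\neq0$ and $\psi_k(h)=\langle F(x_k-hF_k),F_k\rangle/\|F_k\|^2$. Then $\psi_k(0)=1$, and all difference quotients of $\psi_k$ lie in $[-\kappa,-1]$. Hence $\psi_k(h)=\sigma h$ has a unique root
$$h_k^*\in[(\kappa+\sigma)^{-1},(1+\sigma)^{-1}],$$
and (2.2) holds exactly when $h\le h_k^*$. This threshold depends only on $x_k$. The first trial step is rejected, so (2.3) gives
$$\frac{\rho^2}{2\kappa}\le\rho^2h_k^*<h_k\le h_k^*\le1.\tag{3.1}$$
Define the *margin* $\omega_k=\psi_k(h_k)/h_k$. Since $\psi_k(h_k)\ge\sigma h_k^*+h_k^*-h_k$, we have
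$$\omega_k\ge\max\{\sigma,\ h_k^*/h_k-1\}.\tag{3.2}$$
In particular $F(z_k)\ne0$. Together with (A2), this shows that Steps 3 and 4 are well defined.

Put
$$\ell_k=\|x_k-z_k\|,\quad \delta_k=\lambda_k\|F(z_k)\|,\quad \Delta_k=\|x_k\|^2-\|x_{k+1}\|^2,\quad A=18\rho^{-4}.$$
The next lemma is the usual Fejér estimate with the margin kept explicit.

**Lemma 3.3** *We have $\|x_{k+1}-x_k\|\le\delta_k$, $\delta_k^2=\lambda_k\omega_k\ell_k^2$, and*
$$\Delta_k\ge\delta_k^2+2\lambda_k\|z_k\|^2\ge\frac{\omega_k}{A\kappa^2}\|x_k\|^2.\tag{3.3}$$

*Proof* Drop the index and write $w=F(z)$. The first claim follows from nonexpansiveness. Since $\langle w,x-z\rangle=\omega\ell^2$, we have $\lambda=\omega\ell^2/\|w\|^2$ and $\delta^2=\lambda\omega\ell^2=\lambda\langle w,x-z\rangle$. Therefore
$$\|x_{k+1}\|^2\le\|x-\lambda w\|^2=\|x\|^2-\delta^2-2\lambda\langle w,z\rangle\le\|x\|^2-\delta^2-2\lambda\|z\|^2 .$$
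Next, $\|w\|\le\kappa\|z\|$, and (3.1) gives $\|w\|\le(h^{-1}+\kappa)\ell\le3\rho^{-2}\kappa\ell$. Hence
$$\lambda\|z\|^2\ge\frac{\rho^4\omega}{9\kappa^2}\max\{\ell,\|z\|\}^2\ge\frac{\rho^4\omega}{36\kappa^2}\|x\|^2.\qquad\square$$

**Theorem 3.4** *Suppose Assumption 3.1 holds.*

*(a) For every sequence $t_k\in[1,2]$,*
$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{\sigma}{Ac\kappa^2}\Big)\|x_k-x^*\|^2.$$

*(b) Under Rule R,*
$$\mathbb E\|x_{k+1}-x^*\|^2\le\Big(1-\frac{\eta}{2A\kappa^2}\Big)\mathbb E\|x_k-x^*\|^2.$$

*Proof* Part (a) follows from (3.2) and (3.3). For (b), condition on the past, which fixes $h_k^*$ and the $b_{k,m}$. By Lemma 2.2, $t_k\in\mathcal T_k(h_k^*)$ with probability at least $1/2$. On this event $h_k<h_k^*/(1+\eta)$, so $\omega_k\ge\eta$ by (3.2). Now apply (3.3). □

To analyze Rule D, we first show that a Lipschitz monotone mapping is nearly affine along a segment on which it increases little. The argument is known: it combines the transportation formula of Burachik et al. (1999) with an estimate of the kind used by Monteiro and Svaiter (2010).

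**Lemma 3.5** *If $0\le a\le1$ and $p=(1-a)x+az$, then*
$$\|F(p)-(1-a)F(x)-aF(z)\|^2\le\kappa\langle F(x)-F(z),x-z\rangle .$$

*Proof* Let $D$ be the inner product on the right, and let $\bar F=(1-a)F(x)+aF(z)$. For every $q$,
$$0\le(1-a)\langle F(q)-F(x),q-x\rangle+a\langle F(q)-F(z),q-z\rangle=\langle F(q)-\bar F,q-p\rangle+a(1-a)D.$$
Take $v=\bar F-F(p)$ and $q=p+v/(2\kappa)$. By Lipschitz continuity, the last inner product is at most $-\|v\|^2/(4\kappa)$. Thus $\|v\|^2\le4\kappa a(1-a)D\le\kappa D$. □

The next lemma is the source of the exponent $5/2$. It shows that steps with small margin, taken from nearby points, are nearly equal.

**Lemma 3.6** *Let $0<h'\le h\le1$ and $0<\beta\le1$. Put $g=F(x)\ne0$, $g'=F(x')$, $w=F(x-hg)$ and $w'=F(x'-h'g')$. If*
$$\|x'-x\|\le\beta\kappa^{-3/2}h\|g\|,\qquad\langle w,g\rangle\ge0,\qquad\langle w',g'\rangle\le\beta h\|g'\|^2,$$
*then $1-h'/h\le6\sqrt\beta$.*

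*Proof* Put $z=x-hg$, $z'=x'-h'g'$, $a=h'/h$, $\ell=h\|g\|$ and $y=g'-g$. Let $p=x-h'g=(1-a)x+az$. Then
$$\|y\|\le\beta\kappa^{-1/2}\ell,\qquad\|g'\|\le2\|g\|,\qquad\|z'-p\|\le2\beta\kappa^{-1/2}\ell .$$
Since $\|p-z\|=(1-a)\ell$, it follows that
$$(1-a-2\beta)\ell\le\|z'-z\|\le3\ell.\tag{3.4}$$
We also have $\langle g-w,x-z\rangle\le h\|g\|^2\le\|g\|^2$. Lemma 3.5 therefore gives
$$\|w'-aw\|\le\|w'-F(p)\|+\|F(p)-(1-a)g-aw\|+\|g\|\le4\sqrt\kappa\,\|g\|.$$
Strong monotonicity and $z'-z=(x'-x)+hg-h'g'$ yield
$$\|z'-z\|^2\le\langle w'-w,x'-x\rangle+(h-h')\big(\langle w',g'\rangle-\langle w,g\rangle\big)-h\langle w'-aw,y\rangle .$$
The three terms on the right are at most $3\beta\ell^2$, $4\beta\ell^2$ and $4\beta\ell^2$, respectively. By (3.4), $1-a\le2\beta+\sqrt{11\beta}\le6\sqrt\beta$. □

**Theorem 3.7** *Suppose Assumption 3.1 holds, and let $\tau=\eta^2/(400\sqrt A)$. Under Rule D,*
$$\|x_{k+3}-x^*\|^2\le(1-\tau^2\kappa^{-5/2})\|x_k-x^*\|^2\qquad(k\ge0).$$

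*Proof* We may assume $x_{k+3}\ne0$. Call iteration $j$ *slow* if $\Delta_j\le\tau^2\kappa^{-5/2}\|x_j\|^2$. Since $\|x_j\|$ is nonincreasing, it suffices to exclude three consecutive slow iterations.

We first claim that if $j$ and $j+1$ are slow, then
$$\|z_j\|<\tau\|x_j\|.\tag{3.5}$$
Suppose not, and put $\beta=2\sqrt A\,\tau=\eta^2/200$. By (3.3),
$$\omega_j,\ \omega_{j+1}\le A\tau^2\kappa^{-1/2}\le\beta,\qquad\lambda_j\le\kappa^{-5/2}.$$
Lemma 3.3 then gives
$$\|x_{j+1}-x_j\|\le\sqrt{\lambda_j\omega_j}\,\ell_j\le\tfrac12\beta\kappa^{-3/2}h_j\|F_j\|.$$
In particular $\|F_{j+1}\|\ge\|F_j\|/2$. So Lemma 3.6 applies, with $x$ chosen as whichever of $x_j,x_{j+1}$ has the larger step. It gives
$$1-\frac{\min\{h_j,h_{j+1}\}}{\max\{h_j,h_{j+1}\}}\le\frac{6\eta}{\sqrt{200}}<\frac{\eta}{1+\eta}.$$
This contradicts (2.4) and proves the claim.

Now suppose that $k$, $k+1$ and $k+2$ are slow. By (3.5), the numbers $h_j\|F_j\|/\|x_j\|$ for $j=k,k+1$ lie in $[1-\tau,1+\tau]$. Moreover,
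$$\|x_{k+1}-x_k\|\le\sqrt{\Delta_k}\le\tau\kappa^{-5/4}\|x_k\|,\qquad\|F_{k+1}-F_k\|\le\tau\|x_k\|\le\tau\|F_k\|.$$
Hence $\|x_{k+1}\|/\|x_k\|$ and $\|F_{k+1}\|/\|F_k\|$ lie in the same interval. Both $h_{k+1}/h_k$ and its reciprocal are then at most $(1+\tau)^2/(1-\tau)^2<1+\eta$. This again contradicts (2.4). □

## 4 Worst-case examples

In this section (A4) is assumed. The symbols $C$ and $\kappa_0$ denote positive constants depending only on $\rho$, and $\kappa\ge\kappa_0$. All examples have $x^*=0$.

### 4.1 Arbitrary and constant correction parameters

**Theorem 4.1** *Let $\Omega=\mathbb R^3_+$ and $x_0=(1,0,0)$.*

*(a) There is a linear mapping satisfying (A1)–(A3) for which every sequence $t_k\in[1,2]$ gives*
$$\|x_k\|\ge(1-C\kappa^{-2})^k\qquad(k\ge0).$$

*(b) For every constant rule there is such a mapping for which*
$$\|x_k\|\ge\tfrac34\Big(1-\frac{C\sigma}{c\kappa^2}\Big)^{k-1}\qquad(k\ge1).$$

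*Proof* Put $a=3/\rho^2$ and $M=\rho^2\kappa/4$, and choose $\kappa_0$ so that $M\ge3a^3$. For $1\le s\le2/\rho^2$, let
$$F(x)=csQx,\qquad Q=\begin{pmatrix}a&a^2&0\\-a^2&1&-M\\0&M&1\end{pmatrix}.$$
The symmetric part of $Q$ is $\operatorname{diag}(a,1,1)$, and $\|Q\|\le2M$. Thus (A1)–(A3) hold.

Divide by $cs$. The mapping becomes $Q$, the line search constant becomes $\sigma'=\sigma/(cs)\le1$, and the first trial step exceeds $1$. Suppose $x_k=(r_k,0,0)$ with $r_k>0$. Then $g=Qx_k=r_k(a,-a^2,0)$, and
$$w=Q(x_k-hg)=r_k\big(a+h(a^4-a^2),\ a^2(h(a+1)-1),\ hMa^2\big).$$
Consequently
$$\psi_k(h)=1-\nu h,\qquad\nu=\frac{a+a^2}{1+a^2}\in[1,2].$$
The threshold is $1/(\nu+\sigma')\ge1/3$, so the accepted step satisfies $1/a<h\le1$. For this step the last two coordinates of $w$ are positive, and the first lies in $(0,a^4r_k]$. Furthermore,
$$\omega_k\le\frac1h\le a,\qquad\lambda_k=\frac{\omega_kh^2\|g\|^2}{\|w\|^2}\le\frac{2\omega_k}{M^2}.$$
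Projection onto the orthant therefore gives $x_{k+1}=(r_{k+1},0,0)$, with
$$r_{k+1}\ge(1-2a^4\omega_k/M^2)\,r_k\ge\tfrac34r_k.\tag{4.1}$$
Taking $s=1$ proves (a).

For (b), note that $\gamma_k=\|g\|^2\|Qg\|^2/\langle g,Qg\rangle^2$ for $k\ge1$. This number depends on neither $k$ nor $s$. Hence, in the original units, the trial steps are the same for all $k\ge1$ and all $s$.

In those units the threshold is $1/(cs\nu+\sigma)$. As $s$ ranges over $[1,2/\rho^2]$, it covers $[\rho^2H,H]$, where $H=1/(c\nu+\sigma)\le1/c$. By (2.3) and (A4), this interval contains a trial step. Choose $s$ so that the threshold equals that step. Then $\omega_k=\sigma'\le\sigma/c$ for all $k\ge1$, and (4.1) proves (b). □

### 4.2 Deterministic correction rules

**Theorem 4.2** *For every deterministic rule and every integer $T\ge1$, there is a problem satisfying (A1)–(A3), with $\Omega$ a translated orthant, such that*
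$$\|x_k\|\ge\Big(1-\frac{C}{\kappa^2}\max\Big\{\frac1{\sqrt\kappa},\frac\sigma c\Big\}\Big)^k\|x_0\|>0\qquad(0\le k\le T).$$

We use a resisting oracle in the sense of Nemirovsky and Yudin (1983). The iterates wind slowly around an axis, and each residual has a small component in a new coordinate. After $t_k$ has been chosen, we fix the action of $F$ on that coordinate so that the line search succeeds with a small margin.

**Constants.** Put
$$C_1=\frac{176}{\rho^2},\qquad p_{\min}=49C_1^2+2,\qquad\beta=\sqrt{\frac{1-\rho}{p_{\min}}},\qquad p_{\max}=\frac{64}{\rho^2\beta^2},$$
and $C_2=p_{\max}+7C_1+12$. These depend only on $\rho$, and $\beta<10^{-3}$. Next put
$$K=\frac{\kappa}{2C_2},\qquad\theta=K^{-1/2},\qquad\sigma'=\frac{\sigma}{2c},\qquad\phi=\max\{\theta,\ 4\sigma'/\beta^2\}.$$
By increasing $\kappa_0$ we may take $K$ as large as needed in terms of $\rho$. If $4\sigma'/\beta^2>1/4$, Theorem 4.2 follows from Theorem 4.1(a). We therefore assume $\phi\le1/4$.

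**A curve that does not return.** On $\mathbb R^{2J}$, let $U$ rotate the $j$th coordinate plane through the angle $j\phi/J$, for $1\le j\le J$. Let $y_0$ have a component of length $J^{-1/2}$ in each plane, and put $y_k=U^ky_0$. For each integer $m\ge1$,
$$\|y_{k+m}-y_k\|^2=\frac2J\sum_{j=1}^J\Big(1-\cos\frac{mj\phi}J\Big)\xrightarrow[J\to\infty]{}2\Big(1-\frac{\sin m\phi}{m\phi}\Big)\ge\frac{2\phi^2}7 .$$
The inequality holds because $\sin\alpha/\alpha$ decreases on $(0,\pi]$ and is at most $1/\pi$ afterwards. Fix $J$ so large that
$$\|y_k-y_l\|\ge\phi/2\qquad(0\le l<k\le T).\tag{4.2}$$

Define
$$W=\tfrac12(I+U),\qquad S=\phi^{-1}(U-I)W^{-1},\qquad E=4(W-I)-S.$$
On a plane with rotation angle $\alpha$, the matrix $S$ is $(2/\phi)\tan(\alpha/2)$ times a quarter turn. Thus $S$ is skew-symmetric, and
$$\|S\|\le\tfrac32,\qquad\|E\|\le2,\qquad\tfrac34\le\|Wy_k\|\le1.$$
By (4.2), for $k<T$ we also have
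$$SWy_k=\frac{y_{k+1}-y_k}\phi,\qquad\tfrac12\le\|SWy_k\|\le1.\tag{4.3}$$

**The mapping.** Write points as $(r,u,v)\in\mathbb R\times\mathbb R^{2J}\times\mathbb R^T$, and let $e_0,\dots,e_{T-1}$ be the standard basis of the last factor. Let $\Pi_R$ be the projection onto the ball of radius $R$ about the origin of $\mathbb R^{2J}$. With $R=2\beta r_+/K$, where $r_+=\max\{r,0\}$, define
$$B(r,u)=4\Pi_{2R}u+E(2\Pi_Ru-\Pi_{2R}u).$$
Then
$$B=(4W-S)u\ \text{ if }\|u\|\le R,\qquad B=8Ru/\|u\|\ \text{ if }\|u\|>2R.\tag{4.4}$$
For $0\le j<T$, put
$$f_j(r,u)=\big(\beta\theta r/4-\|Ku-\beta ry_j\|\big)_+,\qquad\chi_j(v)=(4v_j-3\|v\|)_+ .$$
The sets $\{f_j>0\}$ lie in $\{\|u\|<R\}$, and they are disjoint by (4.2). The sets $\{\chi_j>0\}$ are disjoint because $2(3/4)^2>1$.

Given parameters
$$p_j\in[p_{\min},p_{\max}],\qquad q_j\in\mathbb R^{2J},\qquad\|q_j\|\le C_1\sqrt K,\tag{4.5}$$
define
$$G(r,u,v)=\Big(r,\ \ u+KSu+KB(r,u)+\sum_j\chi_j(v)q_j,\ \ \sum_j\big(Kp_jv_j-f_j(r,u)\big)e_j\Big).$$
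This mapping is positively homogeneous, and $G(0)=0$.

**Lemma 4.3** *For all parameters satisfying (4.5), $G$ is $\frac12$-strongly monotone and $C_2K$-Lipschitz.*

*Proof* The mapping is Lipschitz, so it suffices to bound its Jacobian almost everywhere. Let $\iota=1$ where $\|u\|<2R$, and $\iota=0$ elsewhere.

Where $\iota=1$, we have $\Pi_{2R}u=u$, and the $u$-derivative of $2\Pi_Ru-u$ has norm at most $1$. There the symmetric part of $\partial_uB$ is at least $2I$. Where $\iota=0$, it is positive semidefinite by (4.4). In both regions,
$$\|\partial_uB\|\le6,\qquad K\|\partial_rB\|\le16\beta.$$
At almost every point, at most one $f_j$ and at most one $\chi_j$ have a nonzero gradient, and
$$\|\nabla_uf_j\|\le\iota K,\qquad|\partial_rf_j|\le2\beta,\qquad\|\nabla\chi_j\|\le7.$$
These estimates give $\|G'\|\le C_2K$.

Let $d$ be a vector whose three blocks have norms $X,Y,Z$. Since $S$ is skew-symmetric,
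$$\langle G'd,d\rangle\ge X^2+(1+2\iota K)Y^2+p_{\min}KZ^2-16\beta XY-2\beta XZ-(7C_1\sqrt K+\iota K)YZ.$$
Now use
$$7C_1\sqrt K\,YZ\le\tfrac14Y^2+49C_1^2KZ^2,\qquad YZ\le2Y^2+\tfrac18Z^2,$$
together with $2XY\le X^2+Y^2$ and $2XZ\le X^2+Z^2$. The result is
$$\langle G'd,d\rangle\ge(1-9\beta)X^2+(\tfrac34-8\beta)Y^2+(\tfrac{15}8K-\beta)Z^2\ge\tfrac12\|d\|^2.\qquad\square$$

*Proof of Theorem 4.2* Take
$$F=2cG,\qquad\Omega=\{r\ge-1,\ u\ge-\mathbf 1,\ v\ge0\},\qquad x_0=(1,\beta y_0/K,0).$$
By Lemma 4.3, (A1)–(A3) hold for all parameters satisfying (4.5). Divide by $2c$. The mapping becomes $G$, the line search constant becomes $\sigma'$, and the first trial step exceeds $2$.

We choose $(p_k,q_k)$ inductively so that
$$x_k=r_k(1,\beta y_k/K,0),\qquad0<r_k\le1.\tag{4.6}$$
Suppose (4.6) holds for some $k<T$. By homogeneity we may display all vectors divided by $r_k$. From (4.4),
$$g=G(x_k)=\big(1,\ \beta(4Wy_k+y_k/K),\ -\tfrac14\beta\theta e_k\big),\qquad1\le\|g\|^2\le2.$$
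This value involves none of the parameters. The search ray is
$$z(h)=\big(1-h,\ \beta((1-h)y_k/K-4hWy_k),\ \tfrac14h\beta\theta e_k\big),\qquad h>0.$$
On this ray $G$ depends on $(p_k,q_k)$ and on no other parameter. The same is true of each earlier ray and its own pair. Hence everything seen before the choice of $t_k$ is independent of $(p_j,q_j)$ for $j\ge k$. The rule has therefore fixed the trial steps of iteration $k$ before we choose $(p_k,q_k)$.

Let $h$ be the largest trial step not exceeding $1/2$. By (2.3), $\rho^2/2<h\le1/2$. Write $z=z(h)$ and $w=G(z)$, and denote blocks by superscripts.

*Choice of $q_k$.* For large $K$ we have $4\beta/K<\|z^u\|\le3\beta$. Thus $z$ lies in the region $\|u\|>2R$, where all $f_j$ vanish and $K\|B\|\le16\beta$. It follows that
$$w^r=1-h,\qquad w^v=\tfrac14p_kh\beta\sqrt K\,e_k,$$
$$w^u=-4\beta hKSWy_k+z^u+\beta(1-h)Sy_k+KB(z^r,z^u)+\tfrac14h\beta\theta q_k.$$
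Choose $q_k$ so that
$$w^u=-4\beta hKSWy_k+\beta(1-h)y_{k+1}/K.\tag{4.7}$$
Then $\frac14h\beta\theta\|q_k\|\le(1+3+2+16)\beta$. Hence $\|q_k\|\le88\sqrt K/h\le C_1\sqrt K$, as (4.5) requires.

*Choice of $p_k$.* Put $\lambda=\phi/(4hK^2)$. We seek $p_k$ such that
$$\langle w,g\rangle=\lambda\|w\|^2/h.\tag{4.8}$$
For large $K$, (4.3) and (4.7) give $\beta hK\le\|w\|\le6\beta hK$, uniformly for $p_k\in[p_{\min},p_{\max}]$. Therefore
$$\phi\beta^2/4\le\lambda\|w\|^2/h\le9\phi\beta^2\le3\beta^2.\tag{4.9}$$
Since $\langle SWy_k,Wy_k\rangle=0$, we have $|\langle w^u,g^u\rangle|\le7\beta^2$. Also
$$\langle w,g\rangle=1-h+\langle w^u,g^u\rangle-p_kh\beta^2/16.$$
At $p_k=p_{\min}$ this is at least $\frac12-7\beta^2-\frac1{32}>3\beta^2$. At $p_k=p_{\max}$ it is at most $1+7\beta^2-2<0$. By continuity, (4.8) holds for some admissible $p_k$.

*The line search returns $h$.* By (4.8) and (4.9),
$$\langle w,g\rangle\ge\phi\beta^2/4\ge\sigma'\ge\sigma'h\|g\|^2,$$
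so $h$ passes the test. Any earlier trial step $\bar h$ satisfies $\bar h>1/2$ and $h\le\rho\bar h$. Strong monotonicity gives
$$\langle G(z(\bar h)),g\rangle\le\langle w,g\rangle-\tfrac12(\bar h-h)\|g\|^2\le3\beta^2-\frac{1-\rho}4<0.$$
Thus every earlier trial step is rejected.

*The next iterate.* By (4.8), $\lambda_k=\lambda$. From (4.3) and (4.7),
$$x_k-\lambda w=(1-\lambda(1-h))\,(1,\beta y_{k+1}/K,0)-(0,0,\lambda w^v).$$
Since $w^v\ge0$, projection onto $\Omega$ sets the last block to zero and leaves the others unchanged. Restoring the factor $r_k$, we obtain (4.6) at $k+1$, with
$$r_{k+1}=(1-\lambda(1-h))\,r_k\ge\Big(1-\frac{\phi}{2\rho^2K^2}\Big)r_k.$$
This completes the induction. Finally, $\|x_k\|=r_k\|x_0\|$ and $\phi/(2\rho^2K^2)\le C\kappa^{-2}\max\{\kappa^{-1/2},\sigma/c\}$. □

### 4.3 Matching bounds

**Theorem 4.4** *Let $c\ge\max\{\sigma,\xi^{-2}\}$, $\kappa\ge\kappa_0(\rho)$ and $0<\varepsilon\le1/2$. Take the worst case over all dimensions, closed convex sets, starting points and mappings satisfying (A1)–(A3). Up to factors depending only on $\rho$, the following hold.*

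*(a) Every constant rule has worst-case $N_\varepsilon$ of order $\kappa^2(c/\sigma)\ln(1/\varepsilon)$.*

*(b) The least worst-case $N_\varepsilon$ among deterministic rules has order $\kappa^2\min\{c/\sigma,\sqrt\kappa\}\ln(1/\varepsilon)$. Rule D attains it.*

*(c) The least worst-case $\mathbb EN_\varepsilon$ among randomized rules has order $\kappa^2\ln(1/\varepsilon)$. Rule R attains it. The same order is optimal when the sequence $t_k$ may depend on all of $F$.*

*Proof* The upper bounds in (a) and (b) follow from Theorems 3.4(a) and 3.7. For (c), put $\pi_0=\eta/(2A\kappa^2)$. The errors are nonincreasing, so Theorem 3.4(b) and Markov's inequality give $\Pr(N_\varepsilon>k)\le\varepsilon^{-2}(1-\pi_0)^k$. Summing over $k$,
$$\mathbb EN_\varepsilon\le1+\frac{1+2\ln(1/\varepsilon)}{\pi_0}.$$
In particular, for each problem some sequence $t_k$ achieves this bound.

The lower bounds follow from Theorems 4.1(b), 4.2 and 4.1(a), respectively, using $1-\alpha\ge e^{-2\alpha}$ for $0\le\alpha\le1/2$. In (a) we also use $\ln(3/(4\varepsilon))\ge\frac12\ln(1/\varepsilon)$. In (b) we take $T$ larger than the claimed bound. □

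**Remark 4.5** In all these examples $\|F_k\|/\|F_0\|=\|x_k\|/\|x_0\|$ and, for large $\kappa$, $\|F(z_k)\|\ge\|F_k\|$. The lower bounds therefore also hold for stopping tests based on the relative residual.

## 5 Conclusion

Under Assumption 3.1 and for large $\kappa$, we have determined the worst-case value of updating the correction parameter of HDDM. A constant parameter has the same order of complexity as DDDM. When $c/\sigma\ge\sqrt\kappa$, the best deterministic update has exponent $5/2$ and a random update has exponent $2$. No choice in $[1,2]$ goes below $2$.

These limits concern the choice of $t_k$ with the published line search left unchanged. Taking one more backtracking step after acceptance, for example, gives $\omega_k\ge\rho^{-1}-1$ in (3.2). The proof of Lemma 3.3 then yields the order $\kappa^2\ln(1/\varepsilon)$ deterministically. We have not determined whether the lower bounds persist for $\Omega=\mathbb R^n$, or whether the exponent $5/2$ persists in a fixed dimension.

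## References

Altschuler JM, Parrilo PA (2024) Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790

Burachik RS, Sagastizábal CA, Svaiter BF (1999) ε-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods. Kluwer, Dordrecht, pp 25–43

Halilu AS, Majumder A, Waziri MY, Awwal AM, Ahmed K (2021) On solving double direction methods for convex constrained monotone nonlinear equations with image restoration. Comput Appl Math 40:239

Khan SH (2013) A Picard–Mann hybrid iterative process. Fixed Point Theory Appl 2013:69

Kimiaei M, Shabani S, Breuß M (2026) Subspace methods for min-max problems. arXiv:2609.17375

Liu J, Duan Y (2015) Two spectral gradient projection methods for constrained equations and their linear convergence rate. J Inequal Appl 2015:8

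Monteiro RDC, Svaiter BF (2010) On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J Optim 20:2755–2787

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Nesterov Y, Scrimali L (2011) Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin Dyn Syst 31:1383–1396

Ou Y, Li L (2023) A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations. Numer Algorithms 93:1639–1660

Petrović MJ, Stanimirović PS, Kontrec N, Mladenović J (2018) Hybrid modification of accelerated double direction method. Math Probl Eng 2018:1523267

Raydan M, Svaiter BF (2002) Relaxed steepest descent and Cauchy–Barzilai–Borwein method. Comput Optim Appl 21:155–167

Solodov MV, Svaiter BF (1999) A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods. Kluwer, Dordrecht, pp 355–369

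Tseng P (1995) On linear convergence of iterative methods for the variational inequality problem. J Comput Appl Math 60:237–252

Wang C, Wang Y, Xu C (2007) A projection method for a system of nonlinear monotone equations with convex constraints. Math Methods Oper Res 66:33–46

Zhang L, Zhou W (2006) Spectral gradient projection method for solving nonlinear monotone equations. J Comput Appl Math 196:478–484
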